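# DAEs for Linear Inverse Problems: The Optimal Speed of Learned Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned recovery algorithms alternate between applying the measurement matrix $A$ and applying a trained network. Their guarantees under restricted isometry assume that the network behaves like a projection. This leaves open whether training alone suffices, and whether a better network could be faster. We answer both questions. Suppose that $A$ has restricted isometry constant $\delta<1/3$ on an arbitrary signal set and that $\|A\|^2\le M$. The smallest error that any method can guarantee after $T$ applications of $A$ and $A^T$ lies between $q^T$ and $2q^T$, where
$$q=\min\left\{\sqrt{\frac{2\delta}{1-\delta}},\ \frac{M-1+3\delta}{M+1-3\delta}\right\},$$
and it equals $q^T$ when $M\ge 8/3$. The upper bound is attained by denoisers trained one iteration at a time with the mean squared error loss, without any projection hypothesis. The lower bound allows full knowledge of the prior and unlimited computation. For $\delta>1/3$, recovery can require as many products as reading the whole matrix, up to a constant, even for rank-one signals.

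## 1 Introduction

In a linear inverse problem we observe
$$y=Ax+e,$$
with $A\in\mathbb R^{m\times N}$ and noise $e$, and we seek the signal $x$. Prior knowledge places $x$ in a set $S$, on which $A$ is assumed to have restricted isometry constant $\delta$. Iterative solvers use $A$ only through products with $A$ and $A^T$. Once the prior is stored in a feed-forward network, the number of iterations determines the speed of recovery.

**Exact Projections** Projected gradient descent (PGD) follows each gradient step with a nearest-point projection onto $S$. For sparse vectors, Garg and Khandekar (2009) proved convergence when $\delta<1/3$, with the error shrinking at the rate $\sqrt{2\delta/(1-\delta)}$. Blumensath (2011) carried the method to general sets, and Shah and Hegde (2018) carried it to the generative priors of Bora et al. (2017). For such priors the projection is itself a hard optimization problem.

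**DAE Prior** Dhaliwal and Hambrook (2021) replaced the projection with a Denoising Auto Encoder (DAE) and reported much faster recovery. Their theorem assumes that the DAE is an approximate projection at every input. They argue informally that minimizing the mean squared error (MSE) should bring this about. Their contraction condition also forces $\|A\|^2<4/3$, which excludes the Gaussian matrices of compressive sensing.

Their work raises two questions. Does a small training loss, by itself, imply fast recovery? And since a network can learn maps other than projections, how fast can learned recovery be?

**Optimal Recovery** We answer both questions under the two hypotheses that Dhaliwal and Hambrook place on $A$, namely restricted isometry and $\|A\|^2\le M$. Our contributions are as follows.

- If each DAE is trained on the inputs it will receive, a small excess MSE implies linear convergence for every prior, every $M$ and every $\delta<1/3$. The step size $3/4$ always works (Theorem 5).
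- If each DAE also sees the earlier gradients, no step size is needed and training attains the rate $q$. For small $M$ this improves the classical rate of PGD (Theorem 6).
- No method beats the rate $q$, whatever its architecture, memory or training (Theorem 8).
- For $\delta>1/3$, the number of products needed jumps to $\Omega(m)$ (Theorem 9).

## 2 Algorithm and Results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto $V$. Throughout, $0<\delta<1$ and $M\ge1+\delta$. (A smaller $M$ would improve the upper isometry bound, and one could rescale.) Put
$$\alpha=1-\delta,\qquad\beta=1+\delta,\qquad a=2\alpha-\beta=1-3\delta .$$
For $\delta<1/3$, put
$$\rho=\frac{2\delta}{1-\delta},\qquad\theta=\frac{M-a}{M+a},\qquad q=\min\{\sqrt\rho,\theta\},\qquad M_\delta=\alpha(1+\sqrt\rho)^2 .$$
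Since $\beta=\alpha(1+\rho)$ and $a=\alpha(1-\rho)$, we have $q=\sqrt\rho$ exactly when $M\ge M_\delta$. Also $\beta\le M_\delta\le2\beta<8/3$.

### 2.2 Denoising Auto Encoder

A DAE $F$ is trained to predict $x$ from a corrupted input $w$ by minimizing $\mathbb E\|F(w)-x\|^2$. The only property of $F$ that we use is its *excess loss*
$$\mathbb E\|F(w)-x\|^2-\inf_{F'}\mathbb E\|F'(w)-x\|^2=\mathbb E\big\|F(w)-\mathbb E[x\mid w]\big\|^2,$$
where the infimum is over measurable maps.

We make one change to the training procedure of Dhaliwal and Hambrook. Instead of adding Gaussian noise, we draw problems $(x,A,e)$ and let the recovery algorithm produce the corrupted inputs. The DAEs $F_1,F_2,\dots$ are trained in turn, each with the earlier ones frozen. None of them receives $A$ as an input.

### 2.3 Algorithm

**Algorithm 1** (DAE-PGD with stagewise training)

*Input:* $y$, $A$, DAEs $F_1,\dots,F_T$, a step size $\eta$, and a fixed estimate $x_0$ of the mean signal.

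For $t=0,\dots,T-1$:

1. $g_t\gets A^T(y-Ax_t)$
2. $w_t\gets x_t+\eta g_t$
3. $x_{t+1}\gets F_{t+1}(w_t)$

*Output:* $x_T$.

In the variant *with memory*, steps 2 and 3 are replaced by $x_{t+1}\gets F_{t+1}(g_0,\dots,g_t)$.

### 2.4 Theoretical Results

**Definition 1** (RIP$(S,\delta)$). A matrix $A$ satisfies RIP$(S,\delta)$ if $\alpha\|u\|^2\le\|Au\|^2\le\beta\|u\|^2$ for all $u\in S-S$.

**Definition 2** (Instance). A $(\delta,M,\nu)$-*instance* consists of a compact subset $S$ of the unit ball of $\mathbb R^N$ and a random triple $(x,A,e)$. Almost surely, $x\in S$, the matrix $A$ satisfies RIP$(S,\delta)$, $\|A\|^2\le M$, and $\|e\|\le\nu$. The dimensions and the joint law are arbitrary.

**Definition 3** (Method). A $T$-*round method of width* $p$ receives $y$. In each round it chooses $p$ vectors $v$ and obtains the products $Av$, and then chooses $p$ vectors $w$ and obtains the products $A^Tw$. We call these right and left queries. After $T$ rounds it outputs $\hat x$. It knows $S$ and the law of $(x,A,e)$, and it may use randomness and unlimited computation.

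Algorithm 1 is a $T$-round method of width one. The definition also covers momentum, unrolled and primal-dual networks, and diffusion solvers, provided that they access $A$ through products. For any fixed $p\ge1$, define the optimal error
$$R_T(\delta,M)=\lim_{\nu\downarrow0}\ \sup_{(\delta,M,\nu)\text{-instances}}\ \inf_{\text{methods}}\ \big(\mathbb E\|\hat x-x\|^2\big)^{1/2}.$$
Our main result determines it.

**Theorem 4.** *Let $T\ge1$. If $\delta<1/3$, then*
$$q^T\le R_T(\delta,M)\le2q^T,$$
*and if moreover $M\ge M_\delta$, then*
$$R_T(\delta,M)=\Big(\frac{2\delta}{1-\delta}\Big)^{T/2}.$$
*If $\delta\ge1/3$, then $R_T(\delta,M)=1$. For $M\ge4$, these statements also hold with $\nu=0$ in place of the limit.*

We prove the upper bounds here and the lower bound in Section 3.

**Theorem 5.** *Consider a $(\delta,M,\nu)$-instance with $\delta<1/3$. Let $\beta\le1/\eta<2\alpha$ and $r=1/(\eta\alpha)-1<1$. Suppose that $\|x_0-\mathbb Ex\|\le\varepsilon$ and that every $F_t$ has excess loss at most $\varepsilon^2$. Then Algorithm 1 satisfies*
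$$\big(\mathbb E\|x_T-x\|^2\big)^{1/2}\le r^{T/2}+\varepsilon+\frac{\sqrt6\,(\sqrt M\varepsilon+\nu)}{1-\sqrt r}.$$
*The choice $\eta=1/\beta$ gives $r=\rho$, and $\eta=3/4$ is admissible for every $\delta<1/3$. The variant with memory satisfies the bound with $r=\rho$.*

**Proof of Theorem 5.** Let $\mathcal G_t$ be the $\sigma$-field generated by the input of $F_t$, with $\mathcal G_0$ trivial. Put
$$\bar x_t=\mathbb E[x\mid\mathcal G_t],\qquad\sigma_t^2=\mathbb E\|x-\bar x_t\|^2 .$$
Then $\sigma_0\le1$ and $\mathbb E\|x_t-\bar x_t\|^2\le\varepsilon^2$. The vector $w_t$ is $\mathcal G_{t+1}$-measurable. With memory this holds for every $\eta$, and we take $\eta=1/\beta$.

A *replica at time* $t$ is a random point whose law, given $(x,A,e)$, is the conditional law of $x$ given $\mathcal G_t$. Different replicas are drawn independently given $(x,A,e)$. A replica $z$ at time $t$ lies in $S$, has conditional mean $\bar x_t$, and satisfies $\mathbb E\|z-x\|^2=2\sigma_t^2$.

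Let $z$ and $z'$ be replicas at times $t$ and $t+1$. Since $w_t-\bar x_{t+1}$ is $\mathcal G_{t+1}$-measurable,
$$\mathbb E\langle w_t-x,z'-x\rangle=\mathbb E\langle w_t-x,\bar x_{t+1}-x\rangle=\sigma_{t+1}^2 .$$
Put $\lambda=1/\eta$ and $B=\lambda I-A^TA$, so that $\lambda(w_t-x)=B(x_t-x)+A^Te$. Write $x_t=\bar x_t+(x_t-\bar x_t)$ and replace $\bar x_t$ by $z$ inside the expectation. This gives
$$\lambda\sigma_{t+1}^2=\mathbb E\langle B(z-x),z'-x\rangle+\mathbb E\langle x_t-\bar x_t,B(z'-x)\rangle+\mathbb E\langle e,A(z'-x)\rangle.\tag{1}$$

For $u\in S-S$ we have $0\le u^TBu\le(\lambda-\alpha)\|u\|^2$. Applying this to $z-x$, $z'-x$ and $z-z'$ and polarizing, we get
$$2\langle B(z-x),z'-x\rangle\le(\lambda-\alpha)\big(\|z-x\|^2+\|z'-x\|^2\big).$$
For $u\in S-S$, the inequality $\lambda<2\alpha$ also gives
$$\|Bu\|^2=\lambda^2\|u\|^2-2\lambda\|Au\|^2+\|A^TAu\|^2\le M\beta\|u\|^2 .$$
Substituting into (1) and using Cauchy–Schwarz, we obtain
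$$\alpha\sigma_{t+1}^2\le(\lambda-\alpha)\sigma_t^2+\sqrt{2\beta}\,(\sqrt M\varepsilon+\nu)\,\sigma_{t+1}.$$
As $\sqrt{2\beta}/\alpha\le\sqrt6$, it follows that $\sigma_{t+1}\le\sqrt r\,\sigma_t+\sqrt6(\sqrt M\varepsilon+\nu)$. Induction and the bound $\mathbb E\|x_T-x\|^2\le\sigma_T^2+\varepsilon^2$ finish the proof. ∎

The proof shows in what sense the informal argument of Dhaliwal and Hambrook is correct. The MSE minimizer need not be a projection, and its output need not lie in $S$. It is, however, the mean of a replica $z'\in S$, and $\mathbb E\|w_t-z'\|^2=\mathbb E\|w_t-x\|^2$. Thus the replica satisfies their approximate projection inequality on average, with no error term.

**Theorem 6.** *Consider a $(\delta,M,\nu)$-instance with $\delta<1/3$. If $\varepsilon=0$, the variant with memory satisfies*
$$\mathbb E\|x_T-x\|^2\le4\theta^{2T}+C\nu,$$
*where $C$ depends only on $\delta$, $M$ and $T$.*

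**Proof of Theorem 6.** Now $x_t=\bar x_t$ is a martingale. Put $u_t=x-x_t$, and let $z,\tilde z$ be two replicas at time $t$. The bias–variance identity, applied given $(x,A,e)$, yields
$$\mathbb E\|Au_t\|^2=\mathbb E\|A(x-z)\|^2-\tfrac12\mathbb E\|A(z-\tilde z)\|^2\ge(2\alpha-\beta)\sigma_t^2=a\sigma_t^2.\tag{2}$$
For $j<t$, the gradient $g_j=A^T(Au_j+e)$ is $\mathcal G_t$-measurable, so $\mathbb E\langle g_j,u_t\rangle=0$. Hence
$$|\mathbb E\langle Au_j,Au_t\rangle|=|\mathbb E\langle e,Au_t\rangle|\le\sqrt M\nu.\tag{3}$$

Set $s_{-1}=0$, $s_t=\theta^{-t}$ for $0\le t<T$, and $s_T=as_{T-1}/(M-a)$. Consider
$$Z=\sum_{t=0}^T(-1)^t(s_t+s_{t-1})u_t=\sum_{t=0}^{T-1}(-1)^ts_t(u_t-u_{t+1})+(-1)^Ts_Tu_T .$$
The terms on the right are orthogonal in $L^2$, so $\mathbb E\|Z\|^2=\sum_{t=0}^T(s_t^2-s_{t-1}^2)\sigma_t^2$. By (2) and (3),
$$\mathbb E\|AZ\|^2\ge a\sum_{t=0}^T(s_t+s_{t-1})^2\sigma_t^2-C\nu .$$
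Since $\|AZ\|^2\le M\|Z\|^2$, we conclude that
$$\sum_{t=0}^T(s_t+s_{t-1})\big[(M+a)s_{t-1}-(M-a)s_t\big]\sigma_t^2\le C\nu .$$
The coefficient of $\sigma_t^2$ is $-(M-a)$ for $t=0$, zero for $0<t<T$, and $M^2\theta^{2-2T}/(M-a)$ for $t=T$. Therefore $\sigma_T^2\le(1+a/M)^2\theta^{2T}+C\nu$, with a new constant $C$. Finally, $a\le M$. ∎

We now compare these bounds with Theorem 3 of Dhaliwal and Hambrook. With the best step size, their contraction factor is $2\sqrt{1-\alpha^2/(M\beta)}$, which is below one only if $M\beta<4\alpha^2/3$. For $\delta=0.05$ and $M=1.05$, their factor is $0.85$, the classical PGD factor $\sqrt\rho$ is $0.32$, and the optimal factor $q$ is $0.11$.

## 3 Hard Instances

### 3.1 Setup

Both constructions use Gaussian matrices whose covariance is altered on a hidden subspace. The following lemma shows that adaptive products reveal little about that subspace until the right queries overlap with it.

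**Lemma 7.** *Let $X$ have $m$ independent rows with law $\mathcal N(0,\Sigma)$, where $\Sigma=I+U\Delta U^T$. Assume that $U$ has at most $L$ columns, which are orthonormal, and that $s^2I\preceq I+\Delta\preceq3I$ with $0<s\le1$. Consider a deterministic procedure that makes a bounded number of adaptive queries to $X$, at most $t$ of them left queries. Suppose that the span $V$ of its right queries always satisfies $\|P_VU\|_F^2\le\tau\le1/2$. Then the law $\mathbb P_\Sigma$ of its transcript satisfies*
$$\mathrm{KL}(\mathbb P_\Sigma\,\|\,\mathbb P_I)\le tL\big(2+\log(1/s)\big)+10m\tau .$$

**Proof of Lemma 7.** Let $V$ and $W$ be matrices whose columns are orthonormal bases for the right and left queries. Say that $W$ has $t'\le t$ columns, and complete it to an orthogonal matrix $[W,W_\perp]$. The answers amount to
$$R=W^TX,\qquad Y=W_\perp^TXV .$$
Each query is a function of the earlier answers. By induction on the queries, the conditional law of $X$ given the transcript is the same as if the realized $V$ and $W$ had been fixed in advance. The same holds for the likelihood ratio, because the successive conditional density ratios telescope. Put $K=V^TU$ and $\Gamma=V^T\Sigma V=I+K\Delta K^T$. Then
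$$2\log\frac{d\mathbb P_\Sigma}{d\mathbb P_I}=\operatorname{tr}R(I-\Sigma^{-1})R^T+\operatorname{tr}Y(I-\Gamma^{-1})Y^T-t'\log\det\Sigma-(m-t')\log\det\Gamma .$$
We have $\Gamma\succeq I-KK^T\succeq I/2$, so $-\log\det\Gamma\le2\tau$. The two determinant terms therefore total at most $2tL\log(1/s)+2m\tau$.

To bound the traces, consider the conditional mean of $XU$ given the transcript, under $\mathbb P_\Sigma$. It equals
$$\Psi=WRU+W_\perp YQ,\qquad Q=\Gamma^{-1}K(I+\Delta).$$
Clearly $I-\Sigma^{-1}\preceq UU^T$. Since $K^TK\preceq I$ and $\Delta+\Delta^2\preceq(I+\Delta)^2$, we also have
$$I-\Gamma^{-1}=\Gamma^{-1}K(\Delta+\Delta K^TK\Delta)K^T\Gamma^{-1}\preceq QQ^T .$$
So the two traces total at most $\|\Psi\|_F^2$.

By the law of total variance, $\mathbb E\|\Psi\|_F^2$ is the total variance of $XU$ minus its expected conditional variance. That is,
$$\mathbb E\|\Psi\|_F^2=\mathbb E\Big[t'\operatorname{tr}(I+\Delta)+(m-t')\operatorname{tr}\big((I+\Delta)K^T\Gamma^{-1}K(I+\Delta)\big)\Big]\le3tL+18m\tau .$$
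Adding the bounds and dividing by two proves the lemma. ∎

We combine the lemma with a standard consequence of data processing. For any laws $\mathbb P,\mathbb Q$ and any event $E$,
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+1}{\log(1/\mathbb Q(E))}.\tag{4}$$
By fixing its random seed, we may assume that a method is deterministic.

### 3.2 The Optimal Rate

**Theorem 8.** *Let $\delta<1/3$, $T,p\ge1$ and $\zeta,\nu\in(0,1/2)$. There is a $(\delta+\zeta,M+\zeta,\nu)$-instance on which every $T$-round method of width $p$ satisfies*
$$\mathbb P\big(\|\hat x-x\|\ge(1-\zeta)q^T\big)\ge1-\zeta .$$
*The same conclusion holds for some $(\delta+\zeta,M+1+\zeta,0)$-instance. If no bound on $\|A\|$ is imposed, it holds for a noiseless instance with $m<N\le\mathrm{poly}(T,p,1/\zeta,\log(1/\delta))$.*

The signals will be the leaves of a tree. Along the true path, $A^TA$ resembles the tridiagonal matrix of classical optimization lower bounds. That matrix can be badly conditioned, but the other branches restore the restricted isometry. They also prevent a method from guessing the path.

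**Proof of Theorem 8.** It suffices to prove the claims for small $\zeta$, with $O(\zeta)$ in place of $\zeta$. All implied constants, and the constant $C$, are absolute.

*Step 1: Parameters.* Put $L=T+1$, $d=L(p+1)$, $s=\min\{\nu/2,\zeta\}$ and
$$D=1+pTL\big(2+\log(2/s)\big).$$
For integers $m,n$ and $1\le j\le L$, put
$$\Lambda=\max\Big\{1,\frac{160L^2m}{\zeta n}\Big\},\qquad k_j=\frac{2LD}{\zeta}\Lambda^{j-1},\qquad\tau_j=\frac{8Lk_j}{n},\qquad b=\big\lceil\max\{n^5,e^{8k_L}\}\big\rceil .$$
We require, for a large constant $C$, that
$$\min\{m,n\}\ge C\zeta^{-2}L\log b.\tag{5}$$
Then $k_j\ge2d$ and $\tau_j\le\zeta$. There are two ways to satisfy (5).

- **(a)** Take $m=\lceil\zeta^{-2}\rceil Ln$. Then $k_L$ does not depend on $n$, and (5) holds for large $n$.
- **(b)** Take $n=\lceil160L^2/\zeta\rceil m$. Then $\Lambda=1$, and (5) holds with $m$ polynomial in $T$, $p$, $1/\zeta$ and $\log(1/\nu)$.

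*Step 2: The signal set.* Split $\mathbb R^N$, where $N=Ln$, into $L$ blocks of dimension $n$. View the words of length at most $L$ over $\{1,\dots,b\}$ as the nodes of a tree. To each word of length $j\ge1$ we assign a unit *codeword* in block $j$, so that the following hold.

- **(C1)** The codewords of distinct words have inner product at most $\zeta$ in absolute value.
- **(C2)** For every internal node, every subspace $V$ of dimension at most $d$ and every $\tau>0$, the fraction of children whose codeword $\xi$ has $\|P_V\xi\|^2>\tau$ is at most $2^{d/2}e^{-n\tau/4}+b^{-1/4}$.

Independent uniform codewords in $\{\pm n^{-1/2}\}^n$ have both properties with positive probability. Indeed, (C1) follows from Hoeffding's inequality and (5).

For (C2), let $Q$ be the compression of $P_V$ to the relevant block, and let $g$ be a standard Gaussian vector. Then
$$\mathbb Ee^{n\xi^TQ\xi/4}=\mathbb Ee^{\sqrt{n/2}\,\langle Q^{1/2}g,\xi\rangle}\le\mathbb Ee^{g^TQg/4}\le2^{d/2},$$
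so $\mathbb P(\|P_V\xi\|^2>\tau)\le2^{d/2}e^{-n\tau/4}$. The sets $\{\xi:\xi^TQ\xi>\tau\}$ have VC dimension at most $n^2+1$. By the Vapnik–Chervonenkis inequality, with probability at least $1-e^{-u}$, their frequencies among $b$ samples are all within $O(\sqrt{(n^2+u)/b})$ of their probabilities. Take $u=n$ and a union bound over the at most $b^L$ internal nodes. Since $b\ge n^5$ and $n$ is large, the deviation is at most $b^{-1/4}$.

Put $h_j=q^{2(j-1)}$ for $j\le L$, $h_{L+1}=0$, and $c_j=\sqrt{h_j-h_{j+1}}$. A word of length $L$ whose prefixes have codewords $\xi_1,\dots,\xi_L$ defines the unit vector $\sum_jc_j\xi_j$. Let $S$ be the set of these vectors.

*Step 3: The measurements.* Choose a word uniformly at random, and let $x=\sum_jc_j\xi_j$ be its signal. Let $P$ be the projection onto $\operatorname{span}(\xi_1,\dots,\xi_L)$. Define
$$x^{(j)}=\sum_{l\ge j}c_l\xi_l,\qquad\phi_j=\sqrt{ah_j}\Big(\frac{\xi_j}{c_j}-\frac{\xi_{j-1}}{c_{j-1}}\Big),\qquad J=\sum_{j=1}^L\phi_j\phi_j^T,$$
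where the second term of $\phi_1$ is omitted. Then
$$\langle\phi_i,x^{(j)}\rangle=\sqrt{ah_j}\,\mathbf 1\{i=j\}.\tag{6}$$
Let $G\in\mathbb R^{m\times N}$ and $f_1,\dots,f_L\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. Set
$$A=\sum_{j=1}^Lf_j\phi_j^T+G\big(\sqrt\beta(I-P)+sP\big),\qquad e=-sGx .$$
By (6), $y=\sqrt a\,f_1$, which is independent of $x$. Given $x$, the rows of $A$ are independent with law $\mathcal N(0,\Sigma/m)$, where
$$\Sigma=J+\beta(I-P)+s^2P .$$

In the basis $(\xi_j)$, the matrix with columns $\phi_j$ is bidiagonal. Its diagonal entries are at most $\sqrt{a/(1-q^2)}$, and its off-diagonal entries have magnitude $q\sqrt{a/(1-q^2)}$. Using $q\le\theta$ and $q\le\sqrt\rho$, we get
$$\|J\|\le a\frac{1+q}{1-q}\le\min\{M,M_\delta\}.\tag{7}$$

*Step 4: Restricted isometry.* Let $z,z'\in S$ have words that first differ at level $j$, and put $u=z-z'$. By (C1), $\|u\|^2=2h_j(1+O(\zeta))$. Also
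$$u^T\Sigma u=\beta\|u\|^2+(Pu)^TJ(Pu)-(\beta-s^2)\|Pu\|^2 .$$
Let $i$ and $i'$ be the first levels at which the words of $z$ and $z'$ leave the word of $x$, with the value $L+1$ if they never do. We may assume $i'\le i$.

If $i'=i$, then $j\ge i$, and (C1) gives $\|Pu\|\le2\zeta\sqrt{h_j}$. Hence $u^T\Sigma u=(\beta+O(\zeta))\|u\|^2$.

If $i'<i$, then $j=i'$, and $Pu$ is within $2\zeta\sqrt{h_j}$ of $x^{(j)}-x^{(i)}$. By (6) and (7),
$$u^T\Sigma u=2\beta h_j+a(h_j+h_i)-\beta(h_j-h_i)+O(\zeta h_j)=2\alpha(h_j+h_i)+O(\zeta h_j).$$
Here $0\le h_i/h_j\le q^2\le\rho$, and $\alpha(1+\rho)=\beta$.

In both cases, $u^T\Sigma u/\|u\|^2$ lies in $[\alpha-O(\zeta),\beta+O(\zeta)]$. Given $x$, the ratio $\|Au\|^2/(u^T\Sigma u)$ has law $\chi_m^2/m$. By (5) and a union bound over $b^{2L}$ pairs, $A$ satisfies RIP$(S,\delta+O(\zeta))$ with probability $1-O(\zeta)$. With the same probability, $\|e\|\le2s\le\nu$.

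Under choice (a), the Gaussian norm bound and (7) also give, with probability at least $1-e^{-m\zeta^2/2}$,
$$\|A\|^2\le\|\Sigma\|\big(1+\sqrt{N/m}+\zeta\big)^2\le M+O(\zeta).$$
The instance is the law of $(x,A,e)$ conditioned on these events. Conditioning changes probabilities by $O(\zeta)$, so we analyze the unconditioned law.

*Step 5: Each round reveals one level.* Regard the output $\hat x$ as a right query made in round $L$. Let $V_j$ be the span of $\xi_1,\dots,\xi_{j-1}$ and the right queries of rounds $1,\dots,j$. Its dimension is at most $d$. Define
$$E_j=\Big\{\sum_{l\ge j}\|P_{V_j}\xi_l\|^2>\tau_j\Big\}.$$
Suppose that, given the first $j-1$ letters, a subspace $V$ of dimension at most $d$ is independent of the remaining letters. Each $\xi_l$ with $l\ge j$ belongs to a uniformly chosen child of its parent, so (C2) gives
$$\mathbb P\Big(\sum_{l\ge j}\|P_V\xi_l\|^2>\tau_j\Big)\le L\big(2^{d/2}e^{-2k_j}+b^{-1/4}\big)\le e^{-k_j}.\tag{8}$$
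Since $V_1$ depends only on $y$, we get $\mathbb P(E_1)\le e^{-k_1}\le\zeta/L$.

Now fix $j\ge2$, and put $A'=A-\sum_{i<j}f_i\phi_i^T$. Condition on the first $j-1$ letters, on $f_1,\dots,f_{j-1}$, and on the vectors $A'\xi_i=sG\xi_i$ for $i\le j-2$. The remaining letters are still uniform.

Let $X$ be the restriction of $\sqrt{m/\beta}\,A'$ to the orthogonal complement of $\xi_1,\dots,\xi_{j-2}$. Given the remaining letters, its rows are independent centered Gaussians. Their covariance differs from the identity only on the span of $U=[\xi_{j-1},\dots,\xi_L]$. There it equals
$$\beta^{-1}\Big(\sum_{i\ge j}\phi_i\phi_i^T+s^2I\Big),$$
which lies between $(s/2)^2I$ and $3I$ by (7).

The conditioning fixes $y$ and every part of $A$ other than $X$. Rounds $1,\dots,j-1$ can therefore be simulated by queries to $X$. The simulation makes at most $pT$ left queries, its right queries lie in $V_{j-1}$, and its transcript determines $V_j$.

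Abort the simulation just before any right query that would make $\|P_VU\|_F^2$ exceed $\tau_{j-1}$, where $V$ is the span of the right queries to $X$. There is no abort outside $E_{j-1}$. For each value of the remaining letters, Lemma 7 applies to the aborted simulation.

Let $\mathbb Q$ be the joint law of the remaining letters and the aborted transcript when $X$ is instead standard Gaussian and independent of those letters. Averaging Lemma 7 over the letters gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)+1\le D+10m\tau_{j-1}.$$
When $X$ is standard Gaussian, the simulation run without aborting produces a $V_j$ that is independent of the remaining letters. By (8), the event that there is no abort and $E_j$ occurs has $\mathbb Q$-probability at most $e^{-k_j}$. So (4) yields
$$\mathbb P(E_j\setminus E_{j-1})\le\frac{D+80L(m/n)k_{j-1}}{k_j}\le\frac\zeta L .$$
Summing over $j$ gives $\mathbb P(E_L)\le\zeta$.

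The space $V_L$ contains $\hat x,\xi_1,\dots,\xi_{L-1}$. Outside $E_L$ we therefore have
$$\|x-\hat x\|\ge c_L\operatorname{dist}(\xi_L,V_L)\ge q^T\sqrt{1-\zeta}.$$
With choice (a), this proves the first claim.

*Step 6: Removing the noise.* Take $\nu=\zeta q^T$. Replace $S$ by $S\times\{w\in\mathbb R^m:\|w\|\le\nu\}$, the signal by $(x,e)$, and the matrix by $[A,I]$. The new problem is noiseless and has the same $y$. A product with $[A,I]$ or its transpose can be computed from one product with $A$ or $A^T$, so the lower bound persists.

Distinct points of $S$ are at least $q^T$ apart, while the new components differ by at most $2\zeta q^T$. On differences with zero first component, $[A,I]$ is an isometry. Hence the isometry constant grows by $O(\zeta)$. The squared operator norm grows by one. Dividing the signals by $\sqrt{1+\nu^2}$ returns them to the unit ball.

Choice (a) now gives the second claim. Since $q\ge\delta$, choice (b) gives the third. ∎

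**Proof of Theorem 4.** For $\delta<1/3$, Theorems 5 and 6 with $\varepsilon=0$ give $R_T\le\min\{\rho^{T/2},2\theta^T\}$. For the lower bound, apply Theorem 8 with parameters $(\delta-\zeta,M-\zeta)$ and let $\zeta\to0$.

For $\delta\ge1/3$, the output $\hat x=0$ gives $R_T\le1$. On the other hand, $R_T$ is nondecreasing in $\delta$, and $q\to1$ as $\delta\uparrow1/3$.

If $M\ge4$, then $M-1>8/3$, so the second claim of Theorem 8 gives the same lower bounds without noise. ∎

### 3.3 Rank-One Signals

Above the threshold, a familiar prior is already hard. Identify the symmetric $n\times n$ matrices, under the Frobenius norm, with $\mathbb R^N$. Let
$$S_n=\{uu^T:\|u\|=1\}.$$
This set has a quadratic decoder, and projecting onto it requires only a top eigenvector. In this section we place no bound on $\|A\|$.

**Theorem 9.** *Let $\delta>1/3$ and $\zeta,\nu\in(0,1/2)$. There is $c>0$ such that, for all large $n$, there is an instance on $S_n$ with $m=O(n)$, isometry constant $\delta$ and noise at most $\nu$, for which the following holds. Every method making at most $cm$ adaptive products has $\|\hat x-x\|\ge1-\zeta$ with probability at least $1-\zeta$.*

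*If $\delta>(3+2\sqrt2)/(5+2\sqrt2)\approx0.7445$, then $A$ can be required to satisfy the isometry bounds on all symmetric matrices of rank at most two.*

**Proof of Theorem 9.** Again we take $\zeta$ small and allow $O(\zeta)$ in the conclusions. Let $x=uu^T$, with $u$ uniform in $\{\pm n^{-1/2}\}^n$. Let $P$ be the projection of $\mathbb R^N$ onto the line through $x$, and put $s=\nu/3$. With $G$ as before, set
$$A_0=G\big(I-(1-s)P\big),\qquad A=\sqrt{4/3}\,A_0,\qquad e=-Ax .$$
Then $y=0$, and $\|e\|\le\nu$ with probability tending to one.

A nonzero matrix $Z\in S_n-S_n$ has rank two and trace zero. Hence $\langle x,Z\rangle^2=(u^TZu)^2\le\|Z\|_F^2/2$. The matrix $(I-(1-s)P)Z$ thus has rank at most three, and its squared Frobenius norm lies between $\|Z\|_F^2/2$ and $\|Z\|_F^2$.

By Candès and Plan (2011, Theorem 2.3), there is an integer $C_\zeta$ with the following property. For $m=C_\zeta n$, with probability tending to one, $G$ preserves the squared Frobenius norms of all matrices of rank at most three within a factor $1\pm\zeta$. So $A$ satisfies RIP$(S_n,1/3+O(\zeta))$. As before, we condition on these events at the end.

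Let $V$ be the span of the output and the right queries of a method making $t$ products. If $A_0$ is replaced by $G$, then $V$ is independent of $u$. For a fixed matrix $Q$ with $\|Q\|_F=1$, we have $|\mathbb Eu^TQu|\le n^{-1/2}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) then gives, for fixed $\tau$ and large $n$,
$$\mathbb P\big(|u^TQu|>\sqrt\tau/2\big)\le2e^{-c_0n\sqrt\tau},$$
where $c_0>0$ is absolute. Taking a $1/2$-net of the unit sphere of $V$, we see that in this reference model the event $\|P_Vx\|^2>\tau$ has probability at most $2\cdot5^{t+1}e^{-c_0n\sqrt\tau}$.

Regard the output as a last right query, and abort just before $\|P_Vx\|^2$ would exceed $\tau$. Apply Lemma 7 to $\sqrt mA_0$, with $L=1$, and apply (4) to the event of aborting. In the true model,
$$\mathbb P\big(\|P_Vx\|^2>\tau\big)\le\frac{t(2+\log(1/s))+10C_\zeta n\tau+1}{c_0n\sqrt\tau-(t+1)\log5-\log2}.$$
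Choose $\tau\le\zeta$ so that $10C_\zeta\sqrt\tau\le c_0\zeta/4$. If $t\le cm$ with $c$ small enough, the right side is at most $\zeta$ for large $n$. Outside this event, $\|\hat x-x\|\ge\sqrt{1-\tau}$. This proves the first claim.

For the second claim, append to $A_0$ the known row $Z\mapsto\operatorname{tr}Z/\sqrt2$. Its measurement is constant on $S_n$, so the query bound is unaffected. On matrices of rank at most two, the squared measurement norm is within a factor $1\pm\zeta$ of
$$\Phi(Z)=\|Z\|_F^2-(1-s^2)(u^TZu)^2+\tfrac12(\operatorname{tr}Z)^2 .$$
Let $\lambda_1,\lambda_2$ be the two eigenvalues of $Z$ of largest magnitude, with $|\lambda_1|\ge|\lambda_2|$. Then
$$(1-1/\sqrt2)\|Z\|_F^2\le\lambda_2^2+\tfrac12(\lambda_1+\lambda_2)^2\le\Phi(Z)\le2\|Z\|_F^2 .$$
The ratio of the outer constants is $4+2\sqrt2$. Rescaling gives the stated isometry constant. ∎

With $m$ left queries a method can read $A$, and exhaustive search then has error at most $2\nu/\sqrt{1-\delta}$. The bound $\Omega(m)$ is therefore tight. By contrast, for $\delta<1/3$ the number of iterations in Theorem 5 does not depend on the dimension.

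## 4 Related Work

**Projected Gradient Descent** The threshold $1/3$ and the rate $\sqrt\rho$ appear as sufficient guarantees for exact projections in Garg and Khandekar (2009) and Jain et al. (2010). The proof of Theorem 5 adapts their argument to replicas. Raj et al. (2019) and Dhaliwal and Hambrook (2021) treat learned maps under approximate projection hypotheses. Liu and Barber (2020) and Traonmilin et al. (2024) ask for the best thresholding or projection map within PGD. Theorem 4 optimizes over all methods, in the worst case over priors.

**Learned Iterative Schemes** Networks that act on gradients were studied by Adler and Öktem (2017), and stagewise training was used by Hauptmann et al. (2018). Metzler et al. (2017) derived the optimality of layerwise training for unrolled message passing from state evolution. Karan et al. (2024) proved learning guarantees for Gaussian matrices and product priors. Theorems 5 and 6 allow any prior and any law of RIP matrices. Comparing the signal with a posterior sample is the Nishimori identity of statistical physics, and Jalal et al. (2021) used this comparison in compressive sensing.

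**Lower Bounds** Without a prior, the optimal rates for linear systems are due to Nemirovsky (1992). The matrix $J$ is a version of the tridiagonal example in Nesterov (2004). Tracking the overlap between queries and a planted direction follows Simchowitz et al. (2018). Kelner et al. (2024) used negatively spiked covariances to give evidence of hardness for sparse regression. Celentano et al. (2020) proved asymptotic optimality of message passing among general first-order methods, for independent matrix entries and product priors. To our knowledge, neither the optimal rate under RIP nor the necessity of $\delta<1/3$ was known for methods with unrestricted use of the prior.

## 5 Conclusion

We determined the optimal convergence rate of recovery under restricted isometry and showed that stagewise MSE training attains it. When $M\ge M_\delta$, a trained denoiser matches the guarantee of an exact projection, and no method has a better one. When $M$ is smaller, training with memory attains the faster optimal rate.

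The upper bounds are averages over the training law, and they do not bound the network size or sample size needed for a small excess loss. The lower bounds let $A$ depend on $x$, as any guarantee covering all RIP matrices and all signals must allow. Finding the threshold when $A$ and $x$ are independent remains open.
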